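# Sharp Thresholds for Quasi-Process Estimation of the Optimal Dividend Barrier under Small Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-process estimator of the optimal dividend barrier maximizes the average dividends over $\alpha$ random shuffles of the increments of one Lévy surplus path observed on $[0,T]$. We ask how large $T$ and $\alpha$ must be when the discount rate $r$ is small. For light-tailed claims, the error tends to zero if and only if $rT\to\infty$ and $r\alpha\to\infty$. Without shuffling, the method fails whenever $r^2T\to0$. When $\alpha$ is of order $1/r$, the limit law is described by the Dickman subordinator, and with fewer shuffles the barrier can be underestimated by half. If the increments are shuffled again each time they run out, $T/\log^2(1/r)\to\infty$ suffices under an exponential moment condition, and no estimator can do with less. The main tool shows that shuffling reproduces drawdown probabilities as small as $e^{-o(\sqrt T)}$ with vanishing relative error.

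## 1 Introduction

The surplus of an insurance company is commonly modelled by a spectrally negative Lévy process. In the dividend problem of de Finetti (1957), a barrier strategy pays out all surplus above a level $\vartheta$. The optimal barrier $\vartheta_0$ maximizes the expected dividends until ruin, discounted at rate $r$. For a known model, see Gerber and Shiu (2004), Avram et al. (2007) and Loeffen (2008). Shiraishi and Lu (2018) estimate $\vartheta_0$ in the compound Poisson model.

Shimizu and Shiraishi (2022) proposed an estimator that needs no fitted model. They permute the increments of one observed path, call the result a quasi-process, and maximize the average dividends over $\alpha$ such paths. They study consistency for fixed $r$. Their companion paper (Shimizu and Shiraishi, 2026) treats bounded contrasts that are Lipschitz in the parameter, which excludes the dividend contrast.

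A shuffled path can suffer losses that never occurred in the record. Can these artificial losses be trusted to set a barrier? The question matters when $r$ is small. If $\gamma$ is the adjustment coefficient, then $\vartheta_0$ is about $2\gamma^{-1}\log(1/r)$, while the largest drawdown in the record is about $\gamma^{-1}\log T$. For $T\ll r^{-2}$, the barrier is therefore determined by events that have not been observed.

We call an estimator *consistent* if its difference from $\vartheta_0$ tends to zero in probability as $r\to0$. Our answer is as follows.

| Method | Result |
|---|---|
| Contiguous pieces of the record | The error tends to $-\infty$ if $r^2T\to0$. |
| One shuffle per path | Consistent if and only if $rT\to\infty$ and $r\alpha\to\infty$. |
| Repeated shuffling, with an exponential moment of order $2\gamma$ | If $T/\log^2(1/r)\to\infty$, consistent if and only if $r\alpha\to\infty$. |
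| Any estimator | Not consistent for all models if $T=O(\log^2(1/r))$. |

We also find the limit law at the thresholds for $rT$ and $r\alpha$, and the size of the bias below them.

Several ingredients are known. Shuffle averages are $U$-statistics of growing order (Hoeffding, 1948; Schick and Wefelmeyer, 2004). The usual variance bound for them, which Shimizu and Shiraishi (2026) also use, gives no relative accuracy for probabilities below $1/T$. The asymptotics of large drawdowns go back to Iglehart (1972) and Doney and Maller (2005). Huang et al. (2024) show that truncating a light-tailed summand hardly affects large deviation probabilities of sums, and draw heuristic conclusions about sample sizes. Russo et al. (2021) show that very short samples suffice for a parametric stopping problem with small discounting. To our knowledge, Theorems 1 and 2 below are new.

Section 2 describes the model. Section 3 defines the estimator and gives the inequality for rare events. Section 4 contains the main results, and Section 5 evaluates them in an example. All proofs are in Section 6.

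## 2 Optimal Dividend Barrier

Let
$$X_t=u+ct+\sigma W_t-S_t,\qquad u,c>0,\quad\sigma\ge0,$$
where $W$ is a Wiener process and $S$ is an independent driftless subordinator. Write $\psi(\theta)=\log\mathbb E e^{\theta(X_1-u)}$.

**Assumption 1** (Light-tailed claims). $\mu:=\psi'(0)>0$, and there are $\gamma>0$ and $p\in(1,2]$ with $\psi(-\gamma)=0$ and $\psi(-p\gamma)<\infty$.

Put
$$\mu_*=-\psi'(-\gamma),\qquad \lambda=\frac{\gamma\mu^2}{\mu_*},\qquad \Psi(x)=\mathbb P\big(\inf_t X_t-u<-x\big),\qquad \pi=1-\Psi(u)>0.$$
Constants implied by $\lesssim$ and $\gtrsim$, or denoted by $K,c_1,c_2$, do not depend on $n$, $r$ or the level under consideration.

Let $\omega$ be a path of $X$ or a step path starting at $u$. Its running maximum is $M_t$ and its drawdown is $D_t=M_t-\omega_t$. Set
$$\tau_y^+=\inf\{t:M_t>y\},\qquad\tau_0^-=\inf\{t:\omega_t<0\},\qquad\zeta_x=\inf\{t:D_t>x\}.$$
A barrier $\vartheta\ge u$ leaves the surplus $\min(\omega_t,\vartheta-D_t)$, so the discounted dividends are
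$$h^\vartheta(\omega)=\int_{[0,\tau_0^-\wedge\zeta_\vartheta)}e^{-rt}\,d(M_t-\vartheta)^+ .$$
Let $\vartheta_0$ be any maximizer of $v(\vartheta)=\mathbb E h^\vartheta(X)$ on $[u,\infty)$. We impose no upper bound on $\vartheta$, because $\vartheta_0$ diverges as $r\to0$.

With $g(y)=e^{-r\tau_y^+}\mathbf 1\{\tau_y^+<\tau_0^-\}$, we have
$$h^\vartheta=\int_u^\infty g(y)\,dy-G(\vartheta)-R(\vartheta),\tag{1}$$
where
$$G(\vartheta)=\int_u^\vartheta g(y)\,dy,\qquad R(\vartheta)=\int_{[\zeta_\vartheta,\tau_0^-)}e^{-rt}\,d(M_t-\vartheta)^+.$$
Here $G$ is the cost of retaining capital, and $R$ is the cost of the ruin caused by the barrier. The function $g$ is nonincreasing with values in $[0,1]$, and $R$ is nonincreasing and right-continuous. Thus $h^\vartheta$ is upper semicontinuous in $\vartheta$ and vanishes at infinity, so all the maxima used below are attained.

Let $C_t$ be the largest drawdown of $X$ on $[0,t]$. Let $C^n_t$ be the largest drawdown of its restriction to the grid $h_n\mathbb Z$, where $h_n\le1$.

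**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) For all $t\ge0$ and $x\in\mathbb R$, $\ \mathbb P(C_t>x)\lesssim(1+t)e^{-\gamma x}$.*

*(b) If $x\to\infty$, $t/x\to\infty$, $te^{-\gamma x}\to0$, $h_n\to0$ and $t\in h_n\mathbb N$, then*
$$\mathbb P(C_t>x)\sim\mathbb P(C^n_t>x)\sim\lambda te^{-\gamma x}.$$

## 3 Estimation of Optimal Dividend Barrier

We observe $X$ at the times $kh_n$, $0\le k\le n$, and put $T=nh_n$.

**Definition 1.** Let $J\in\mathbb N\cup\{\infty\}$. Arrange the $n$ observed increments in $J$ independent, uniformly random orders, called *rounds*, and concatenate the resulting lists. The quasi-process at time $t$ is $u$ plus the sum of the first $\lfloor t/h_n\rfloor\wedge Jn$ entries.

The case $J=1$ is the construction of Shimizu and Shiraishi (2022). We write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for probability and expectation over the permutations, given the data. Unconditionally, each round has the law of the discretely observed process.

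**Definition 2.** Generate $\alpha$ quasi-processes, independently given the data. The estimator $\hat\vartheta_n$ is the smallest maximizer on $[u,\infty)$ of the average of their values of $h^\vartheta$.

A bar denotes an average over these $\alpha$ paths. By (1), $\hat\vartheta_n$ minimizes $\bar G+\bar R$.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. and let $f(Z_1,\dots,Z_m)$ be square integrable. Let $\hat f$ be the average of $f$ over all ordered $m$-tuples of distinct observations. Take $\varepsilon\in[m/n,1]$, and let $I\subset\{1,\dots,m\}$ contain each index independently with probability $\varepsilon$, independently of the data. Then*
$$\operatorname{Var}\hat f\le\frac{m}{n\varepsilon}\,\mathbb E\Big[\mathbb E[f\mid I,(Z_i)_{i\in I}]^2\Big].$$

The choice $\varepsilon=1$ gives the classical bound. A much smaller $\varepsilon$ gives the following result.

**Theorem 1.** *Suppose Assumption 1 holds, and let $t=mh_n\in[1,T]$ and $x\in\mathbb R$. If an event $A$ depends on the first $m$ increments and $A\subset\{C^n_t>x\}$, then*
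$$\mathbb E\big|\hat{\mathbb P}(A)-\mathbb P(A)\big|\lesssim te^{-\gamma x}\Big(\frac{t^p}{T^{p-1}}\Big)^{1/2}.$$

For $p=2$, Lemma 1 and Theorem 1 give vanishing relative error for drawdowns of any diverging size $x=o(\sqrt T)$, with a suitable window $t$. The record itself only contains drawdowns of order $\log T$.

## 4 Asymptotic Results

The quantities $r,T,\alpha,J$ may all depend on $n$. Define
$$H=\int_0^{JT}e^{-rt}dt,\qquad L=\log H,\qquad b_n=\gamma^{-1}\log(\gamma\lambda\mu H^2).$$

**Assumption 2** (Sampling and discounting). $h_n\to0$, $T\to\infty$, $r\to0$ and $\alpha\to\infty$.

**Assumption 3** (Length of the record). $T^{p-1}/L^p\to\infty$.

For $J=1$ we have $H\le T$, so Assumption 3 follows from Assumption 2. For $J=\infty$ and $p=2$, it says that $T/\log^2(1/r)\to\infty$.

For $\beta\in[0,\infty]$, let $\mathcal D_\beta$ be the driftless subordinator with Lévy measure
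$$\Pi_\beta(dx)=\frac{dx}{e^{-\beta}+(1-e^{-\beta})x},\qquad0<x<1.$$
In particular, $\mathcal D_\infty$ is the Dickman subordinator (Caravenna et al., 2019). The mean of $\mathcal D_\beta(1)$ is
$$m_\beta=\frac{1-(1+\beta)e^{-\beta}}{(1-e^{-\beta})^2},\qquad m_0=\tfrac12,\qquad m_\infty=1.$$
Put $Y_{\beta,\kappa}(z)=\kappa^{-1}\mathcal D_\beta(\kappa e^{-z}-)$ for $0<\kappa<\infty$, and $Y_{\beta,\infty}(z)=m_\beta e^{-z}$. Define
$$Z_{\beta,\kappa}=\arg\min_{z\in\mathbb R}\{z+Y_{\beta,\kappa}(z)\}.$$
Then $Z_{\beta,\infty}=\log m_\beta$. For finite $\kappa$, we show in Section 6.7 that the minimizer is unique and has a continuous law. These limits arise under the condition
$$rJT\to\beta\in[0,\infty],\qquad\frac{\pi\alpha}{\gamma\mu H}\to\kappa\in(0,\infty].\tag{2}$$

Call a sequence of levels $x=x_n$ *admissible* if $x=O(L)$ and $He^{-\gamma x}\to0$. The first lemma describes the contrast near its optimum, and the second rules out barriers that are much too low.

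**Lemma 3.** *Under Assumptions 1–3, the following hold.*

*(a) $\bar g(x)\stackrel p\to\pi$ for every admissible $x$.*

*(b) $\bar R(b_n)=O_p(1)$. Under (2), the finite-dimensional distributions of $z\mapsto(\gamma/\pi)\bar R(b_n+z/\gamma)$ converge to those of $Y_{\beta,\kappa}$.*

*(c) If $q:=\log(H/\alpha)\to\infty$, then $\bar R\big(\gamma^{-1}\{\log(\alpha H)+\varepsilon q\}\big)\stackrel p\to0$ for every $\varepsilon\in(0,1)$.*

**Lemma 4.** *Under Assumptions 1–3, put $a=\alpha\wedge H$ and $x_0=\gamma^{-1}\log(aH)$. Then*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\mathbb P\big(\bar R(x)<2(b_n-x)\text{ for some }x\in[u,x_0-A]\big)=0.$$

The next lemma locates the target. Its second statement explains why we measure absolute error: a fixed error in the barrier causes a loss that does not vanish.

**Lemma 5.** *Under Assumption 1, as $r\to0$,*
$$\vartheta_0=\gamma^{-1}\log(\gamma\lambda\mu/r^2)+o(1),$$
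*and $v(\vartheta_0)-v(\vartheta_0+z/\gamma)\to(\pi/\gamma)(z+e^{-z}-1)$ locally uniformly in $z$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) Under (2), $\ \gamma(\hat\vartheta_n-b_n)\leadsto Z_{\beta,\kappa}$.*

*(b) If $\alpha/H\to0$, then $\ \gamma\hat\vartheta_n=\log(\alpha H)+o_p\big(\log(H/\alpha)\big)$.*

**Corollary 1.** *Under Assumptions 1–3,*
$$\hat\vartheta_n-\vartheta_0\stackrel p\to0\quad\Longleftrightarrow\quad rJT\to\infty\ \text{ and }\ r\alpha\to\infty.$$
*If $rJT\to\beta\in(0,\infty)$ and $r\alpha\to\infty$, the error converges in probability to $\gamma^{-1}\log\{1-(1+\beta)e^{-\beta}\}$. If $JT=r^{-s+o(1)}$ and $\alpha=r^{-s'+o(1)}$ with $s>0$ and $s'\ge0$, then*
$$\frac{\hat\vartheta_n}{\vartheta_0}\stackrel p\to\frac{\min(1,s)+\min(1,s,s')}2 .$$

The required number of shuffles depends on $r$ alone. In particular, the condition $n/\alpha\to0$ of Shimizu and Shiraishi (2022) is not necessary in this regime. The last theorem gives two benchmarks.

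**Theorem 3.** *Suppose Assumption 1 holds and $r\to0$.*

*(a) In Definition 2, replace the quasi-processes by any contiguous pieces of the record, each restarted from $u$ and stopped at its end. If $r^2T\to0$, the error of the resulting estimator tends to $-\infty$ in probability.*

*(b) Let $X^{(s)}$ be $X$ minus an independent Poisson process of rate $s$, and let $I\subset(0,\mu)$ be a nondegenerate compact interval. Each $X^{(s)}$, $s\in I$, satisfies Assumption 1 with the same $p$. If $\liminf T/\log^2(1/r)<\infty$, no estimator based on $(X^{(s)}_t)_{t\le T}$, randomized or not, is consistent for every $s\in I$.*

Thus, for $p=2$, repeated shuffling attains the best possible record length. We do not claim that Assumption 3 is sharp for $p<2$, and we do not treat heavy-tailed claims.

## 5 Numerical Example

We evaluate the limit formulas in the model used by Shimizu and Shiraishi (2022). The figures below are not simulation results.

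Here $u=10$, $c=15$, $\sigma=2$, and exponential claims of mean $2$ arrive at rate $5$. Then $\gamma=4-\sqrt{59}/2\approx0.1594$, so Assumption 1 holds with $p=2$. Also $\mu=5$, $\mu_*\approx7.19$, $\lambda\approx0.554$ and $\pi\approx0.859$. For large $rT$, the parameter $\kappa$ is about $1.08\,r\alpha$.

At their value $r=0.2$, Lemma 5 gives $15.1$ against the exact barrier $12.94$, so the approximation is still rough. At $r=0.002$ it gives $72.8$. A drawdown of that size occurs about once in $\gamma\mu/r^2\approx2\times10^5$ time units. With one round and $r\alpha\to\infty$, the limiting error is:

| $rT$ | 0.2 | 1 | 2 | 5 |
|---|---|---|---|---|
| Limit of $\hat\vartheta_n-\vartheta_0$ | $-25.4$ | $-8.3$ | $-3.3$ | $-0.26$ |

Adding rounds until $rJT\to\infty$ removes this error without any new data.

## 6 Proofs

We use Lundberg's inequality $\Psi(x)\le e^{-\gamma x}$ and the Chernoff–Doob bound
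$$\mathbb P\Big(\sup_{s\le t}|X_s-u-\mu s|>\eta t\Big)\le2e^{-c_1\eta^2t},\qquad0<\eta\le1.\tag{3}$$
We also use Cramér's estimate $\Psi(x)\sim(\mu/\mu_*)e^{-\gamma x}$ as $x\to\infty$ (Bertoin and Doney, 1994; Kyprianou, 2014, Chapters 7 and 8).

### 6.1 Proof of Lemma 1

The excursions of $X$ below its maximum, indexed by the level of the maximum, form a Poisson point process (Kyprianou, 2014, Chapter 8). Let $\rho(x)$ be the rate of excursions deeper than $x$. Then
$$1-\Psi(x)=\exp\Big(-\int_x^\infty\rho(y)\,dy\Big).$$
Since $\rho$ is monotone, it lies between its averages over $[x,x+\delta]$ and $[x-\delta,x]$. Applying Cramér's estimate and then letting $\delta\to0$ gives $\rho(x)\sim(\lambda/\mu)e^{-\gamma x}$.

The compensation formula gives $\mathbb P(C_t>x)\le\rho(x)\mathbb E(M_t-u)$. This proves (a) for $x\ge1$, and the case $x<1$ is trivial.

For (b), the variable $M_{\zeta_x}-u$ is exponential with rate $\rho(x)$, and
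$$\{M_{\zeta_x}<M_t\}\subset\{C_t>x\}\subset\{M_{\zeta_x}\le M_t\}.$$
By (3), for each $\varepsilon>0$ we have $|M_t-u-\mu t|\le\varepsilon t$ outside an event of probability $o(e^{-\gamma x})$. Hence $\mathbb P(C_t>x)\sim\mu t\rho(x)\sim\lambda te^{-\gamma x}$.

It remains to discretize. Fix $\varepsilon>0$ and put $q_n=\mathbb P(\sup_{s\le h_n}X_s-u<\varepsilon)$, so that $q_n\to1$. Let $C'$ be the largest drawdown on $[0,t]$ that ends at a grid point. The strong Markov property at $\zeta_{x+2\varepsilon}$ gives
$$\mathbb P(C'>x+\varepsilon)\ge q_n\mathbb P(C_t>x+2\varepsilon).$$
By time reversal, $C'$ has the law of the largest drawdown that starts at a grid point. Apply the strong Markov property at the first time such a drawdown exceeds $x+\varepsilon$. This gives
$$q_n^2\,\mathbb P(C_t>x+2\varepsilon)\le\mathbb P(C^n_t>x)\le\mathbb P(C_t>x).$$
Let $\varepsilon\to0$. ∎

### 6.2 Proof of Lemma 2

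Let $f=\sum_Bf_B$ be the orthogonal Hoeffding decomposition, indexed by $B\subset\{1,\dots,m\}$. Averaging the terms with $|B|=k\ge1$ gives a completely degenerate $U$-statistic of order $k$. Its kernel is the sum of the $\binom mk$ symmetrized functions $f_B$.

Symmetrization does not increase the $L^2$ norm. By the Cauchy–Schwarz inequality, the variance of this $U$-statistic is at most
$$\binom nk^{-1}\binom mk\sum_{|B|=k}\|f_B\|_2^2\le\Big(\frac mn\Big)^k\sum_{|B|=k}\|f_B\|_2^2 .$$
Different orders are orthogonal, and $(m/n)^k\le\{m/(n\varepsilon)\}\varepsilon^k$ for $k\ge1$. Finally,
$$\sum_B\varepsilon^{|B|}\|f_B\|_2^2=\mathbb E\Big[\mathbb E[f\mid I,(Z_i)_{i\in I}]^2\Big].\qquad∎$$

### 6.3 Proof of Theorem 1

Put $y=T/t$ and $\delta=ty^{1-p}=t^p/T^{p-1}$. If $\delta\ge1/2$, the claim follows from Lemma 1(a). So assume $\delta<1/2$, which implies $y>2$. Regard each increment as a function of $Z_i=(\Delta_iW,\Delta_iS)$, and permute these pairs.

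For $I\subset\{1,\dots,m\}$, let $C(I)$ be the largest drawdown of the walk that uses only the increments in $I$. Then $C^n_t\le C(I)+C(I^c)$, and the two terms are independent. Applying Lemma 1(a) to $C(I^c)$ gives
$$\mathbb P\big(A\mid(Z_i)_{i\in I}\big)\lesssim te^{-\gamma x}e^{\gamma C(I)}.\tag{4}$$
Moreover, $C(I)\le\sum_{i\in I}\Delta_iS+2\sigma W_I^*$, where $W^*_I$ is the largest absolute partial sum of $(\Delta_iW)_{i\in I}$.

Write $V_i=e^{\gamma\Delta_iS}\ge1$ and $N=\{\max_{i\le m}V_i\le y\}$. Assumption 1 gives $\mathbb E(V_i^p-1)\lesssim h_n$. We use the elementary inequalities
$$v\le2y^{1-p}(v^p-1)\quad(v>y),\qquad v^2-1\le2y^{2-p}(v^p-1)\quad(1\le v\le y).$$
The first, together with (4) for singletons $I$, yields
$$\mathbb P(A\setminus N)\lesssim te^{-\gamma x}\,mh_ny^{1-p}=te^{-\gamma x}\delta.\tag{5}$$

The reflection principle gives $\mathbb Ee^{4\gamma\sigma W_I^*}\le4e^{8\gamma^2\sigma^2h_n|I|}$. Hence the second inequality and (4) yield, for fixed $I$,
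$$\mathbb E\Big[\mathbb P\big(A\cap N\mid(Z_i)_{i\in I}\big)^2\Big]\lesssim t^2e^{-2\gamma x}(1+Kh_ny^{2-p})^{|I|}.$$
Apply Lemma 2 with $\varepsilon=1/(ty^{2-p})$, for which $m/(n\varepsilon)=\delta$. The mean over $I$ of the last factor is $(1+K\varepsilon h_ny^{2-p})^m\le e^K$. Therefore
$$\operatorname{Var}\hat{\mathbb P}(A\cap N)\lesssim\delta t^2e^{-2\gamma x}.$$
The remaining part $A\setminus N$ contributes at most twice (5). ∎

### 6.4 Proof of Lemma 3

**Blocks.** By Assumption 3, $T/L^2\to\infty$, and we can choose $\ell\in h_n\mathbb N$ and $\eta\to0$ such that
$$\ell/L\to\infty,\qquad\ell\le L^2,\qquad\ell^p/T^{p-1}\to0,\qquad\eta^2\ell/L\to\infty.$$
Cut every round into blocks of duration $\ell$, merging the remainder into its last block. Block $j$ is $[s_j,s_{j+1}]$, with $s_1=0$ and duration $\ell_j\in[\ell,2\ell)$. Under $\mathbb P$, the blocks of one round have independent increments. Under $\hat{\mathbb P}$, different rounds are independent.

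Put
$$w(t)=H^{-1}\int_{t\wedge JT}^{JT}e^{-rs}ds,\qquad e_j=e^{-s_j/(2H)}.$$
On $[0,JT]$ we have $-1/H\le w'\le-w/H$, so $1-t/H\le w(t)\le e^{-t/H}$. Also $e^{-rs_j}\lesssim e_j$, since either $r\ge1/(2H)$ or $JT\le2H$. For fixed $\theta>0$ we have $\sum_je_j^\theta\lesssim H/\ell$.

Call block $j$ *counted* if $s_j\le HL^2$. All sums below run over counted blocks. Call a path *regular* if, in every counted block, it stays within $\eta\ell$ of the line of slope $\mu$ through its starting point. By (3), the probability of an irregular path is $O(H^{-N})$ for every $N$.

Let $V$ be a large constant times the sum of three terms:

- the discounted increase of $M$ over the uncounted blocks;
- the number $He^{-L^2}$;
- the variable $\big(H^2+\int e^{-rt}dM_t\big)\mathbf 1\{\text{irregular}\}$.

The increase of $M$ in any block has $L^2$ norm $O(\ell)$. The Minkowski and Cauchy–Schwarz inequalities therefore give $\mathbb EV=O(H^{-N})$ for every $N$.

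Within block $j$, let $C_{(j)}$ be the largest drawdown, $A_j$ the maximum minus the final value, and $B_j$ the initial value minus the minimum. Let $F$ be the event that the path is nonnegative throughout block 1. Since the ruin of $X$ is almost surely detected on every sufficiently fine grid, $\mathbb P(F)\to\pi$. By Lemma 2, $\hat{\mathbb P}(F)\stackrel p\to\pi$.

For admissible $x$, define
$$N_j(x)=\mathbf 1_F\mathbf 1\{C_{(j)}>x\},\qquad R^\circ(x)=\mu H\sum_{j\ge2}w(s_j)N_j(x).$$

**Step 1: a pathwise approximation.** On a regular path, $A_j\le2\eta\ell$ and block $j$ has increment at least $(\mu-\eta)\ell$. By induction, $D_{s_{j+1}}=A_j$. This has three consequences for the counted blocks.

- The largest value of $D$ in block $j\ge2$ is $\max(C_{(j)},A_{j-1}+B_j)$.
- The maximum $M$ increases by $\mu\ell_j+O(\eta\ell)$ in block $j$, and exceeds $x$ by the end of block 1.
- The path is positive from time $s_2$ onwards.

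Suppose that $\zeta_x$ falls in a counted block $j$ of a regular path. Summing the increases of $M$, and using $r\ell\to0$ and $\ell=o(H)$, gives $R(x)\lesssim He_j+V$. If also $F$ holds, then
$$|R(x)-\mu Hw(s_j)|\le o(H)e_j+V,\tag{6}$$
where $o(H)$ is deterministic. On $F^c$, $R(x)$ vanishes unless $C_{(1)}>x$.

Distinguishing whether $\zeta_x$ is caused by $C_{(1)}$, by a later $C_{(j)}$, or by some $A_{j-1}+B_j$, we obtain for every path
$$|R(x)-R^\circ(x)|\le o(H)\sum_{j\ge2}e_jN_j(x)+KHU(x)+V,\tag{7}$$
where
$$U(x)=\mathbf 1\{C_{(1)}>x\}+\sum_{j\ge2}e_j\mathbf 1\{A_{j-1}+B_j>x\}+\sum_{i<j}e_j\mathbf 1\{C_{(i)}>x,\,C_{(j)}>x\}.$$

**Step 2: conditional probabilities.** Put $\Xi(x)=\sum_{i<j}e_j\hat{\mathbb P}(C_{(i)}>x,C_{(j)}>x)$. We claim that, for fixed $\theta>0$,
$$\sum_{j\ge2}e_j^\theta\big|\hat{\mathbb E}N_j(x)-\pi\lambda\ell_je^{-\gamma x}\big|=o_p(He^{-\gamma x}),\tag{8}$$
$$\sum_{j\ge2}e_j^\theta\,\hat{\mathbb P}(A_{j-1}+B_j>x)=o_p(He^{-\gamma x}),\tag{9}$$
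$$\mathbb E\big[\Xi(x)^{1/2}\big]\lesssim He^{-\gamma x}.\tag{10}$$

For (8), suppose first that block $j$ lies in round one. By exchangeability we may place it directly after block 1 and apply Theorem 1 to $F\cap\{C_{(j)}>x\}$. In a later round, $\hat{\mathbb E}N_j=\hat{\mathbb P}(F)\hat{\mathbb P}(C_{(j)}>x)$, and we apply Theorem 1 to the second factor. Together with Lemma 1(b), this shows that each absolute value in (8) has mean $o(\ell e^{-\gamma x})$, uniformly in $j$.

For (9), Lundberg's inequality and time reversal bound the tails of $A_j$ and $B_j$ by $e^{-\gamma y}$. Two blocks of the same round therefore give $\mathbb P(A_{j-1}+B_j>x)\lesssim xe^{-\gamma x}$. Their total contribution is $O_p(HL\ell^{-1}e^{-\gamma x})$.

At a boundary between rounds, $A_{j-1}$ and $B_j$ are independent under $\hat{\mathbb P}$, with laws that do not depend on the boundary. Splitting according to the integer part of $A_{j-1}$ gives
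$$\hat{\mathbb P}(A_{j-1}+B_j>x)\lesssim e^{-\gamma x}\Big(\sum_{0\le i\le x+1}e^{\gamma i}\hat{\mathbb P}(A_{j-1}\ge i)\Big)\Big(\sum_{0\le i\le x+1}e^{\gamma i}\hat{\mathbb P}(B_j\ge i)\Big).$$
Each sum has mean $O(L)$. The weights $e_j^\theta$ of all boundaries add up to $O(H/T)$. The total is thus $O_p(HL^2T^{-1}e^{-\gamma x})$, which proves (9).

For (10), note that $\sum_{i<j}e_j\lesssim(H/\ell)^2$. A pair of blocks in the same round has unconditional probability $O(\ell^2e^{-2\gamma x})$. A pair in different rounds has conditional probability at most $\hat q^2$, where $\hat q$ is the conditional probability of a drawdown above $x$ by time $2\ell$. Since $\mathbb E\hat q\lesssim\ell e^{-\gamma x}$, (10) follows.

Combining (7)–(10) with $\mathbb P(C_{(1)}>x)\lesssim\ell e^{-\gamma x}$, we find
$$\hat{\mathbb E}|R(x)-R^\circ(x)|=o_p(H^2e^{-\gamma x}),\qquad
\hat{\mathbb E}R^\circ(x)=\pi\lambda\mu H^2e^{-\gamma x}\Big(\int_0^\infty w(Hs)\,ds+o_p(1)\Big).\tag{11}$$

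**Step 3: proof of (a).** On a regular path in $F$ we have $g(x)\ge e^{-r\ell}$. On $F^c$ we have $g(x)=0$ unless $C_{(1)}>x$. Thus $\mathbb E|g(x)-\mathbf 1_F|\to0$. The conditional variance of $\bar g(x)$ is at most $1/\alpha$, so (a) follows.

**Step 4: proof of (b).** At $x=b_n+z/\gamma$ we have $\pi\lambda\mu H^2e^{-\gamma x}=(\pi/\gamma)e^{-z}$. So (11) gives $\bar R(b_n)=O_p(1)$ and allows us to replace $\bar R$ by $\bar R^\circ$.

Assume (2). Then $w(H\,\cdot)$ converges uniformly to the function $w_\beta$ that starts at $1$, solves
$$w_\beta'=-e^{-\beta}-(1-e^{-\beta})w_\beta$$
until it reaches zero at $s_\beta=\lim JT/H$, and vanishes afterwards. The image of Lebesgue measure on $(0,s_\beta)$ under $w_\beta$ is $\Pi_\beta$. In particular, $\int w_\beta=m_\beta$.

If $\kappa=\infty$, then (8) and (10) bound the conditional variance of $\bar R^\circ(x)$ by $O_p(H^3e^{-\gamma x}/\alpha)=O_p(H/\alpha)=o_p(1)$. The claim follows from (11).

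If $\kappa<\infty$, give each path in $F$ the points $(s_j/H,\gamma(C_{(j)}-b_n))$, $j\ge2$. Given the data, these are $\alpha$ i.i.d. point processes. By (8), the conditional mean of their total count in $[0,s]\times(z,\infty]$ tends in probability to $\kappa e^{-z}(s\wedge s_\beta)$. By (10), the conditional mean number of paths with two or more points there is $O_p(\alpha/H^2)=o_p(1)$.

Pass to subsequences along which these limits hold almost surely for all rational $s,z$. A superposition of independent, individually negligible point processes converges to a Poisson process if its mean measure converges and multiple points from one summand are negligible (Kallenberg, 2002, Theorem 16.18). The limit here has points $(s_i,z_i)$ with intensity $\kappa e^{-z}\,ds\,dz$ on $(0,s_\beta)\times\mathbb R$.

By (8), the points with first coordinate above $s$ contribute at most $O(e^{-s/2})+o_p(1)$ to the conditional mean of $\bar R^\circ$. Hence, in finite-dimensional distributions,
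$$\frac\gamma\pi\bar R^\circ(b_n+z/\gamma)\leadsto\frac1\kappa\sum_{z_i>z}w_\beta(s_i).$$
The right side has the law of the process $Y_{\beta,\kappa}$.

**Step 5: proof of (c).** The level $x$ in (c) is admissible. Let $I_j$ indicate that $C_{(j)}>x$ or, for $j\ge2$, that $A_{j-1}+B_j>x$. Step 1 gives $R(x)\lesssim H\sum_je_jI_j+V$.

Take $\theta=\varepsilon/2$. The function $\min(1,v)$ is subadditive and at most $v^\theta$. Lemma 1(a) and (9) therefore give
$$\hat{\mathbb E}\min(1,\bar R(x))\lesssim\alpha(H/\alpha)^\theta\sum_je_j^\theta\,\hat{\mathbb E}I_j+\hat{\mathbb E}V=O_p(e^{(\theta-\varepsilon)q})+o_p(1)=o_p(1).\qquad∎$$

### 6.5 Proof of Lemma 4

Let $k=\lfloor\gamma^{-1}\log\min(a^{1/2},L^{3/2})\rfloor$, and put $x_i=x_0-i$ for $0\le i\le k$. Then $k\to\infty$ and $He^{-\gamma x_i}=e^{\gamma i}/a\le a^{-1/2}$. Theorem 1 handles one level at a time, so we first need a lower bound that holds at all these levels together.

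**Step 1.** *With probability tending to one, $\hat{\mathbb E}N_2(x_i)\gtrsim\ell e^{-\gamma x_i}$ for all $i\le k$.*

Let $E$ be the event that $F$ holds and the first half of block 2 contains a drawdown above $x_k$. By Lemma 1 and Theorem 1, $\mathbb P(E)\gtrsim\ell e^{-\gamma x_k}$ and $\hat{\mathbb P}(E)/\mathbb P(E)\stackrel p\to1$.

Choose $\ell'\in h_n\mathbb N$ with $\ell'\sim(\log L)^2$. Let $E_y$ be the event that the last $\ell'/h_n$ increments of block 2 have a partial sum below $-y$.

Consider the first time at which the drawdown within block 2 exceeds $x_k$. Given the data and the path up to that time, the unused increments are in uniformly random order. On $E$, the next $\ell'/h_n$ increments therefore have the same conditional law as the last $\ell'/h_n$ increments of the block. It follows that
$$\hat{\mathbb E}N_2(x_k+y)\ge\hat{\mathbb P}(E\cap E_y).\tag{12}$$

An exponential martingale bounds the probability that $X$ falls below $u$ after time $\ell'$ by $e^{\ell'\psi(-\gamma/2)}$, where $\psi(-\gamma/2)<0$. Passing to the next grid point as in Section 6.1, we obtain, for $0\le y\le k$,
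$$\mathbb P(E_y)\gtrsim\Psi(y+1)-e^{\ell'\psi(-\gamma/2)}\gtrsim e^{-\gamma y}\ge L^{-3/2}.$$

Let $\hat{\mathbb P}'$ denote shuffling of only those increments that round one places after the first half of block 2. Then $\hat{\mathbb P}(E\cap E_y)=\hat{\mathbb E}[\mathbf 1_E\hat{\mathbb P}'(E_y)]$. Unconditionally, these increments are i.i.d. and independent of $E$, and there are at least $n/2$ of them. Lemma 2 with $\varepsilon=1$ gives
$$\frac{\mathbb E\big|\hat{\mathbb P}(E\cap E_y)-\hat{\mathbb P}(E)\mathbb P(E_y)\big|}{\mathbb P(E)\mathbb P(E_y)}\le\Big(\frac{2\ell'}{T\,\mathbb P(E_y)}\Big)^{1/2}\lesssim L^{-1/4}\log L.$$
There are only $O(\log L)$ integers $y\in[0,k]$. Markov's inequality, a union bound and (12) complete Step 1.

**Step 2.** By exchangeability within round one and independence between rounds, $\hat{\mathbb E}N_j(x)\ge\hat{\mathbb P}(F)\hat{\mathbb E}N_2(x)$ for every $j\ge2$.

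Let $p_i$ be the conditional probability that a path is regular and has $N_j(x_i)=1$ for some $j\ge2$ with $s_j\le H/2$. With probability tending to one, Step 1 and Bonferroni's inequality give
$$p_i\ge c_1He^{-\gamma x_i}-K\Xi(x_i)-\hat{\mathbb P}(\text{irregular}),\qquad0\le i\le k.$$
By (10), the second term exceeds a quarter of the first with probability $O(a^{-1/4})$. This is summable over the $O(\log a)$ levels. The third term is $o_p(1/H)$. Hence, with probability tending to one, $p_i\gtrsim e^{\gamma i}/a$ for all $i\le k$.

**Step 3.** Each path counted by $p_i$ loses the dividends of all counted blocks after time $H/2+2\ell$. Since $w(H/2)\ge1/2$, it has $R(x_i)\ge\mu H/3$ for large $n$.

Given the data, the number of such paths is binomial with parameters $\alpha$ and $p_i$. By Chebyshev's inequality, it falls below $\alpha p_i/2$ with probability at most $4/(\alpha p_i)\lesssim e^{-\gamma i}$. Thus, outside an event of probability $Ke^{-\gamma A}+o(1)$,
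$$\bar R(x_i)\ge c_2(H/a)e^{\gamma i},\qquad A-1\le i\le k.$$

For $x\in(x_{i+1},x_i]$ we have $b_n-x\le\gamma^{-1}\log(H/a)+i+K$. Since $\bar R$ is nonincreasing, the required inequality holds for these $x$ when $A$ is large. For $x\le x_k$ we have $\bar R(x)\gtrsim\min(H^{1/2},L^{3/2})$, which exceeds $2b_n=O(L)$ for large $n$. ∎

### 6.6 Proof of Lemma 5

Apply Section 6.4 to $X$ itself, with infinite horizon, $H=1/r$, $\ell=L^2$ and $\hat{\mathbb P}$ replaced by $\mathbb P$. The pathwise bound (7) is unchanged. All blocks are now independent, so (8)–(10) follow directly from Lemma 1 and Lundberg's inequality. For every admissible $x$ we get
$$\mathbb Eg(x)\to\pi,\qquad\mathbb ER(x)\sim\pi\lambda\mu r^{-2}e^{-\gamma x}.$$

Put $b=\gamma^{-1}\log(\gamma\lambda\mu/r^2)$. Since the sequence $x$ is arbitrary, these limits are uniform on $|x-b|\le2\gamma^{-1}\log L$. On that interval, (1) gives
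$$v(b)-v(b+z/\gamma)=\frac\pi\gamma\big\{z(1+o(1))+e^{-z}(1+o(1))-1+o(1)\big\}.$$
To the left of the interval, $\mathbb ER\gtrsim L^2$, whereas $\mathbb EG(b)=O(L)$. To the right, $\mathbb EG-\mathbb EG(b)\to\infty$, whereas $\mathbb ER(b)=O(1)$. Both claims follow, because $z+e^{-z}-1$ has its unique minimum at $0$. ∎

### 6.7 Proof of Theorem 2 and Corollary 1

**The limit variable.** Let $\kappa<\infty$ and $\Phi(z)=z+Y_{\beta,\kappa}(z)$. This function is lower semicontinuous. It tends to infinity at both ends, since $\mathcal D_\beta(t)/t\to m_\beta>0$ as $t\to\infty$. So a minimizer exists.

A driftless subordinator satisfies $\mathcal D_\beta(t)/t\to0$ in probability as $t\to0$. Hence $\mathbb P(\Phi(y-\delta)<\Phi(y))\to1$ as $\delta\downarrow0$, and a fixed $y$ is almost surely not a minimizer.

If $\beta<\infty$, the jumps are isolated and every minimizer is a jump point. Given the jump points, the sizes are independent with continuous laws. The values of $\Phi$ at different jump points are therefore almost surely different.

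If $\beta=\infty$, take rationals $y<y'$. The difference $\inf_{z\le y}\Phi-\inf_{z\ge y'}\Phi$ is the sum of $\Phi(y)-\Phi(y')$ and an independent variable. The first summand has a continuous law, because $\Pi_\infty$ is infinite. The difference is thus almost surely nonzero. This proves uniqueness in both cases.

**Localization.** Write $\Gamma=\bar G+\bar R$. The function $\bar G$ is $1$-Lipschitz and $b_n\ge x_0-K$. Outside the event in Lemma 4, for large $A$ and all $x\le x_0-A$,
$$\Gamma(x)-\Gamma(b_n)\ge(b_n-x)-\bar R(b_n)\ge A-K-\bar R(b_n).$$
Since $\bar R(b_n)=O_p(1)$, we conclude that
$$\hat\vartheta_n\ge x_0-O_p(1).\tag{13}$$
In the other direction, $\bar g$ is nonincreasing and $\bar R\ge0$. Thus, for $x<x'$,
$$(x'-x)\bar g(x')>\bar R(x)\quad\Longrightarrow\quad\hat\vartheta_n\le x'.\tag{14}$$

**Proof of (b).** Apply (14) with the level $x$ of Lemma 3(c) and $x'=x+1$. With probability tending to one, $\gamma\hat\vartheta_n\le\log(\alpha H)+\varepsilon q+\gamma$. Since $\varepsilon$ is arbitrary, this and (13) prove (b).

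**Proof of (a).** Here $x_0=b_n+O(1)$. By (13), and by (14) with $x=b_n$ and $x'=b_n+A$, the sequence $\gamma(\hat\vartheta_n-b_n)$ is tight. It minimizes
$$\Phi_n(z)=(\gamma/\pi)\{\Gamma(b_n+z/\gamma)-\bar G(b_n)\}.$$

By Lemma 3(a) and monotonicity of $\bar g$, on compact sets $\Phi_n(z)$ equals $z$ plus a nonincreasing function, up to a uniform $o_p(1)$. Its infimum over a compact interval therefore differs from its minimum over a grid containing the endpoints by at most the mesh plus $o_p(1)$. The same holds for the limit $\Phi$.

Lemma 3(b) now shows that the infima of $\Phi_n$ over $[-A,y]$ and $[y,A]$ converge jointly to those of $\Phi$. Let $y$ be a continuity point of the law of $Z_{\beta,\kappa}$. On $\{|Z_{\beta,\kappa}|<A\}$, the two limiting infima differ almost surely, and their order determines whether $Z_{\beta,\kappa}<y$. Letting $A\to\infty$ proves (a).

**Proof of Corollary 1.** By Lemma 5,
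$$\gamma(b_n-\vartheta_0)=2\log(1-e^{-rJT})+o(1).$$
Pass to a subsequence along which both quantities in (2) converge in $[0,\infty]$.

- If $\beta=0$ or $\kappa=0$, Theorem 2 shows that the error tends to $-\infty$.
- If $\beta>0$ and $0<\kappa<\infty$, the error has a continuous limit law.
- If $\beta>0$ and $\kappa=\infty$, the error tends to $\gamma^{-1}\log\{1-(1+\beta)e^{-\beta}\}$. This is zero only for $\beta=\infty$.

When $\beta>0$, the condition $\kappa=\infty$ is equivalent to $r\alpha\to\infty$. This proves the first two claims. In every case, Theorem 2 gives $\gamma\hat\vartheta_n=\log H+\log(\alpha\wedge H)+o_p(L)$. Together with Lemma 5, this proves the last claim. ∎

### 6.8 Proof of Theorem 3

(a) No contiguous piece has a drawdown above $C_T$. For $\vartheta\ge C_T\vee u$ we thus have $\bar R(\vartheta)=0$, and the contrast is nonincreasing there. Its smallest maximizer is at most $C_T\vee u$. By Lemmas 1(a) and 5, for every $A$,
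$$\mathbb P(C_T>\vartheta_0-A)\lesssim(1+T)r^2e^{\gamma A}\to0.$$

(b) We use Le Cam's two-point argument, averaged over $s$. The Laplace exponent of $X^{(s)}$ is $\psi(\theta)+s(e^{-\theta}-1)$. Its mean is $\mu_s=\mu-s>0$, and its adjustment coefficient $\gamma_s$ lies in $(0,\gamma)$. So Assumption 1 holds. By implicit differentiation, $s\mapsto1/\gamma_s$ has a continuous, strictly positive derivative on $I$.

Put $b_n(s)=\gamma_s^{-1}\log(\gamma_s\lambda_s\mu_s/r^2)$ and $\delta_n=\varepsilon/\log(1/r)$. There is $d=d(\varepsilon)>0$ such that, for large $n$,
$$b_n(s+\delta_n)-b_n(s)>2d\qquad\text{whenever }s,\,s+\delta_n\in I.$$

The Kullback–Leibler divergence between Poisson processes on $[0,T]$ with rates $s+\delta_n$ and $s$ is at most $T\delta_n^2/s$. Work along a subsequence with $T=O(\log^2(1/r))$, and take $\varepsilon$ small. By Pinsker's inequality, the two laws of the data are then within total variation distance $1/2$.

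For an estimator $\tilde\vartheta_n$, put $f_n(s)=\mathbb P_s(|\tilde\vartheta_n-b_n(s)|>d)$. The last two facts give
$$f_n(s)+f_n(s+\delta_n)\ge1/2,$$
so $\int_If_n(s)\,ds$ is bounded away from zero. If $\tilde\vartheta_n$ were consistent for every $s\in I$, Lemma 5 would give $f_n(s)\to0$ for every $s$. This contradicts dominated convergence. ∎
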